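# An Asymptotically Optimal Local Convergence Analysis for the Interpolatory Newton Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the interpolatory Newton method of order $n\ge3$ in Banach spaces. Using the same three derivative bounds as the theorem of Argyros (2010), we prove convergence under a strictly weaker condition. The admissible bound on the $n$-th derivative grows by a factor of order at least $n(3/2)^n$. Fix the ball and the other two bounds, subject to an explicit Newton-type inequality. Then our condition gives the true worst-case threshold over real Banach spaces, up to a factor $1+o(1)$ as $n\to\infty$. For analytic operators whose normalized Taylor coefficients are bounded by $K^{j-1}$, the worst-case radius of convergence exceeds $0.197/K$ for every $n\ge3$. We show that it tends to $(5-\sqrt{17})/(4K)$ and find the second term of its expansion.

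**Key words and phrases:** *interpolatory Newton method, Banach space, local convergence, optimal radius of convergence, majorizing sequence, complexity.*

**Math. Subj. Class.:** *65J15, 65H10, 49M15.*

## 1 Introduction

Let $X$ and $Y$ be real or complex Banach spaces, and let $F$ map an open subset of $X$ into $Y$. We wish to approximate a solution $\alpha$ of

$$F(x)=0 \tag{1.1}$$

at which $F'(\alpha)$ has a bounded inverse.

Fix $n\ge3$. Given an approximation $x_i$, let $w_i$ be the polynomial of degree at most $n-1$ with

$$w_i^{(j)}(x_i)=F^{(j)}(x_i),\qquad 0\le j\le n-1. \tag{1.2}$$

The interpolatory Newton method $IN_n$ applies $k=\lceil\log_2n\rceil$ Newton steps to this polynomial:

$$z_0=x_i,\qquad z_{j+1}=z_j-w_i'(z_j)^{-1}w_i(z_j)\quad(0\le j<k),\qquad x_{i+1}=z_k. \tag{1.3}$$

The method and its first analysis are due to Traub and Woźniakowski [7]. Argyros [1, Theorem 2.3] weakened their convergence condition by means of a center-Lipschitz constant. His is the best result for (1.3) known to us. Optimal radii are known for Newton's method itself [6], [9], [4], and the iteration that uses an exact zero of $w_i$ is treated in [8]. These results do not give the radius of (1.3), whose inner iterates must also be controlled.

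The proof in [1] first locates a zero of $w_i$ and then estimates the Taylor remainder across the whole diameter of the ball. We compare the inner iterates directly with $\alpha$. The first inner step is a Newton step for $F$, so the remainder is needed only on a smaller set. This leads to three results, all for the unchanged method.

- Theorem 2.3 gives a convergence condition that is implied by the one in [1] and admits exponentially larger $n$-th derivatives.
- Theorem 2.5 shows that the new condition is asymptotically optimal over real Banach spaces, as $n\to\infty$ with the other data fixed and subject to (2.11).
- Theorem 2.7 treats the analytic class of [1, Theorem 2.5]. It encloses the worst-case radius between explicit numbers whose difference is exponentially small in $n$, and it gives two terms of the expansion of that radius.

We do not determine the exact threshold or the exact radius for a fixed $n$. Two examples close the paper.

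## 2 Local Convergence Analysis of Method (1.3)

Let $\Gamma>0$ and $U=\{x:\|x-\alpha\|\le\Gamma\}$. Assume that $F$ is $n$ times differentiable on $U$ and that, for all $x\in U$,

$$\|F'(\alpha)^{-1}[F'(x)-F'(\alpha)]\|\le2A\|x-\alpha\|,\qquad \Big\|F'(\alpha)^{-1}\frac{F^{(j)}(x)}{j!}\Big\|\le A_j\quad(j=2,n), \tag{2.1}$$

where $0<A\le A_2$. Derivatives carry the multilinear operator norm. The constants are needed only on $U$, so nothing is gained by restricting the domain as in [2]. Put

$$a=\frac A{A_2},\qquad B=\frac{A(3A_2-A)}{A+A_2},\qquad L=B+2A. \tag{2.2}$$

Then $0<B\le\min\{A_2,3A\}$. Write $e_i=\|x_i-\alpha\|$. Let $\delta=1$ if $2^k=n$, and $\delta=0$ otherwise.

For comparison we recall the earlier result, with the denominator in its hypothesis cleared.

**Theorem 2.1** ([1, Theorem 2.3]). *Suppose that (2.1) holds and*

$$3(A+A_2)\Gamma+\Big[(3+2a)n(n-1)2^{n-3}+n\big(\tfrac32\big)^{n-1}\Big]A_n\Gamma^{n-1}\le1. \tag{2.3}$$

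*Then $IN_n$ converges to $\alpha$ from every $x_0\in U$, with $e_{i+1}\le(\frac12+\frac32\,2^{-k})e_i$. Also $e_{i+1}\le c_{i,n}e_i^n$, where $c_{i,n}\to A_n+\delta\tilde A_2^{\,n-1}$ for a constant $\tilde A_2\ge A_2$.*

Our estimates use scalar recursions of the form

$$t_1(r)=\frac{P_0(r)}{1-D_0(r)},\qquad t_{j+1}(r)=\frac{P(r,t_j(r))}{1-D(r,t_j(r))}\quad(1\le j<k). \tag{2.4}$$

Here $P_0,D_0,P,D$ are power series with nonnegative coefficients. The series $P_0$ is divisible by $r^2$, and each monomial of $P(r,t)$ is divisible by $t^2$ or by $r^n$. Call $r>0$ *admissible* if the series in (2.4) converge and all $k$ denominators are positive.

**Lemma 2.2.**

*(a) If $r$ is admissible and $0<\theta\le1$, then $\theta r$ is admissible and $t_j(\theta r)\le\theta^{\min\{2^j,n\}}t_j(r)$.*

*(b) Suppose that $D_0(r)<1$, $t_1(r)\le t$ and $0<P(r,t)\le t\,(1-D(r,t))$. Then $r$ is admissible and $t_j(r)\le t$ for $1\le j\le k$.*

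*Proof.* Part (a) is clear for $j=1$. Suppose it holds for $j$, with exponent $m$. Passing from $r$ to $\theta r$ does not decrease the next denominator. It multiplies each monomial of the next numerator by at most $\theta^{\min\{2m,n\}}$, which gives the claim for $j+1$. Part (b) follows by induction, since $P$ and $D$ are nondecreasing in $t$. ∎

Under (2.1) we take

$$\begin{gathered}P_0=Br^2,\qquad D_0=2Ar,\qquad D=2At+nA_n(r+t)^{n-1},\\ P=Bt^2+A_n\Big[r^n+\sum_{l=2}^n(l-1)\binom nl r^{n-l}t^l\Big].\end{gathered} \tag{2.5}$$

The last bracket equals $2r^n+((n-1)t-r)(r+t)^{n-1}$. Our main convergence theorem is the following.

**Theorem 2.3.** *Let $n\ge3$ and let (2.1) hold. Suppose that $\Gamma$ is admissible for (2.4)–(2.5) and that $t_j(\Gamma)<\Gamma$ for $1\le j\le k$. Put $\kappa=t_k(\Gamma)/\Gamma$. Then, for every $x_0\in U$, method (1.3) is well defined, all its inner and outer iterates lie in $U$, and*

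$$e_{i+1}\le t_k(e_i)\le\kappa\,\frac{e_i^n}{\Gamma^{n-1}},\qquad e_i\le\Gamma\,\kappa^{(n^i-1)/(n-1)}\Big(\frac{e_0}\Gamma\Big)^{n^i}. \tag{2.6}$$

*Moreover, $t_k(r)/r^n\to A_n+\delta B^{n-1}$ as $r\to0$.*

*The hypotheses on $\Gamma$ hold, with $\kappa\le s$, whenever some $s\in(0,1)$ satisfies*

$$B\Gamma\le s(1-2A\Gamma),\qquad L\Gamma s^2+A_n\Gamma^{n-1}\Big[2+\big((2n-1)s-1\big)(1+s)^{n-1}\Big]\le s. \tag{2.7}$$

*Proof.* The method is unchanged when $F$ is replaced by $F'(\alpha)^{-1}F$, and it commutes with translations. So we assume that $\alpha=0$ and $F'(0)=I$.

For $z\in U$ and $0\le\sigma\le1$, the bounds with $A_2$ and $A$ in (2.1) give

$$\|F'(z)-F'(\sigma z)\|\le\|z\|\min\{2A_2(1-\sigma),\,2A(1+\sigma)\}.$$

The two entries of the minimum agree at $\sigma=(A_2-A)/(A_2+A)$, and the integral of the minimum over $[0,1]$ is $B$. Hence

$$\|F'(z)z-F(z)\|=\Big\|\int_0^1[F'(z)-F'(\sigma z)]z\,d\sigma\Big\|\le B\|z\|^2. \tag{2.8}$$

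Let $x=x_i\in U$ and $r=\|x\|$. We may assume $r>0$, since $0$ is a fixed point of the method. By Lemma 2.2(a), $r$ is admissible and all $t_j(r)$ are less than $\Gamma$. Write $w=w_i$ and $R=F-w$. Taylor's theorem gives

$$\|R^{(m)}(y)\|\le m!\binom nmA_n\|y-x\|^{n-m}\qquad(y\in U,\ m=0,1,2).$$

Let $\|z\|\le t\le\Gamma$. From the identity

$$R'(z)z-R(z)=-R(0)+\int_0^1\sigma R''(\sigma z)z^2\,d\sigma$$

we obtain

$$\|R'(z)z-R(z)\|\le A_n\Big[r^n+n(n-1)\int_0^t\sigma(r+\sigma)^{n-2}d\sigma\Big].$$

This bracket is the one in (2.5). Together with (2.1) and (2.8), we get

$$\|w'(z)z-w(z)\|\le P(r,t),\qquad\|w'(z)-I\|\le D(r,t). \tag{2.9}$$

Each inner step can be written as

$$w'(z_j)z_{j+1}=w'(z_j)z_j-w(z_j). \tag{2.10}$$

At $z_0=x$ we have $w(x)=F(x)$ and $w'(x)=F'(x)$. So (2.1), (2.8) and the Neumann series show that $z_1$ exists and $\|z_1\|\le t_1(r)$. If $1\le j<k$ and $\|z_j\|\le t_j(r)$, then (2.9) and (2.10) show that $z_{j+1}$ exists and $\|z_{j+1}\|\le t_{j+1}(r)$. Thus $e_{i+1}\le t_k(e_i)$. Since $2^k\ge n$, Lemma 2.2(a) and induction on $i$ give (2.6).

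As $r\to0$, induction gives $t_j(r)\sim B^{2^j-1}r^{2^j}$ for $j<k$, because $2^j<n$ for these $j$. Therefore

$$t_k(r)=B^{2^k-1}r^{2^k}+A_nr^n+o(r^n),$$

which is the asserted limit.

Finally, the two inequalities in (2.7) say that $t_1(\Gamma)\le s\Gamma$ and $P(\Gamma,s\Gamma)\le s\Gamma(1-D(\Gamma,s\Gamma))$. Lemma 2.2(b) completes the proof. ∎

**Remark 2.4.** Letting $s\to1$ in (2.7) gives the simple sufficient condition

$$L\Gamma+\big[(n-1)2^n+2\big]A_n\Gamma^{n-1}<1.$$

Both coefficients are smaller than those in (2.3). In particular, $L\le\frac32(A+A_2)$, which is half of the first coefficient there.

Smaller values of $s$ give more. Condition (2.3) forces

$$(A+A_2)\Gamma\le\frac13,\qquad A_n\Gamma^{n-1}\le\frac{8}{3n(n-1)2^n}.$$

Take $s=\frac13$. The first inequality of (2.7) holds, and $L\Gamma\le\frac12$. The left side of the second is at most

$$\frac1{18}+\frac19+\frac{8(n-2)}{9n(n-1)}\Big(\frac23\Big)^{n-1}<\frac13 .$$

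Thus (2.3) implies (2.7) with $\kappa\le\frac13$, whereas the contraction factor in Theorem 2.1 exceeds $\frac12$. The asymptotic error constant is no larger, since $B\le\tilde A_2$.

Whenever $(A+A_2)\Gamma\le\frac13$, the same choice of $s$ admits

$$A_n\Gamma^{n-1}\le\frac{5/18}{2+\frac{2n-4}3(4/3)^{n-1}}.$$

This exceeds what (2.3) allows by a factor of order at least $n(3/2)^n$.

We next ask how large $A_n$ can really be. Fix $\Gamma$, $A$ and $A_2$ with

$$L\Gamma<1,\qquad\text{and put}\qquad\tau=\frac{B\Gamma}{1-2A\Gamma}\in(0,1). \tag{2.11}$$

Let $A_n^*$ be the supremum of the numbers $A_n$ with the following property. For all real Banach spaces, all $F$ satisfying (2.1) and all $x_0\in U$, method (1.3) is well defined and converges to $\alpha$.

**Theorem 2.5.** *Under (2.11), as $n\to\infty$,*

$$A_n^*\,\Gamma^{n-1}=(1+o(1))\,\frac{1-L\Gamma\tau}{2n(1+\tau)^{n-1}}. \tag{2.12}$$

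*Condition (2.7) with $s=\tau$ attains this value asymptotically. If $A_n\Gamma^{n-1}$ exceeds it by a fixed factor greater than one and $n$ is large, then some $C^\infty$ map of $(\mathbb R^2,\|\cdot\|_1)$ satisfies (2.1) and has an $IN_n$ orbit of period two that starts in $U$.*

*Proof.* Rescale so that $\Gamma=1$. With $s=\tau$, condition (2.7) reads

$$A_n\le\frac{\tau(1-L\tau)}{2+((2n-1)\tau-1)(1+\tau)^{n-1}}.$$

This gives the lower bound in (2.12).

For the upper bound put $p_*=(1-L\tau)/2$. The function

$$p\mapsto\frac{B\tau^2+p\tau}{1-2A\tau-p}$$

is increasing near $p_*$ and takes the value $\tau$ there. Fix any $p>p_*$ so close to $p_*$ that the denominator is positive and the value lies in $(\tau,1)$. Set

$$\mu=\frac p{n(1+\tau)^{n-1}}.$$

It suffices to construct, for all large $n$, a periodic example with $A_n\le(1+2/n)\mu$.

*Step 1: a piecewise linear derivative.* For $c>0$ and $y\ge0$ let

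$$g_c(y)=\min\{2Ay,\ 2A_2(c-y)-2Ac\}.$$

This function is $2A_2$-Lipschitz, and $|g_c(y)|\le2Ay$ on $[0,c]$. Also

$$g_c(c)=-2Ac,\qquad\int_0^c\big(g_c(y)-g_c(c)\big)dy=Bc^2.$$

Near $0$ we have $g_1(y)=\gamma y$, where $\gamma=2A$ if $A<A_2$ and $\gamma=-2A$ if $A=A_2$. For small $\varepsilon>0$ define

$$g(y)=\begin{cases}g_1(y),&y\ge0,\\ \gamma y,&-\varepsilon\le y\le0,\\ -\gamma(y+2\varepsilon),&-2\varepsilon\le y\le-\varepsilon,\\ g_\tau(\min\{\tau,-y-2\varepsilon\}),&y\le-2\varepsilon,\end{cases}\qquad G(y)=\int_0^yg.$$

Then $g$ is $2A_2$-Lipschitz and $|g(y)|\le2A|y|$ for $y\le1$. It is piecewise linear with finitely many corners, and neither $0$ nor $1$ is a corner. Moreover $g(1)=-2A$ and $G(1)-g(1)=B$.

As $\varepsilon\to0$, we have $g(-\tau)\to-2A\tau$ and $-\tau g(-\tau)-G(-\tau)\to B\tau^2$. We can therefore fix $\varepsilon$ so that

$$d:=1+g(-\tau)-p>0,\qquad T:=\frac{p\tau-\tau g(-\tau)-G(-\tau)}d\in(\tau,1). \tag{2.13}$$

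*Step 2: smoothing.* The iterate $z_1$ will be needed to accuracy $o(1/n)$, while the smoothing must contribute almost nothing to $A_n$. Choose an even Schwartz function $\chi\ge0$ with integral $1$ whose Fourier transform is supported in $[-1,1]$. Put

$$h=n^{-2/3},\qquad\chi_h=h^{-1}\chi(\cdot/h),\qquad\tilde g=\chi_h*g.$$

The function $g$ is an affine function plus a finite combination of translates of $|\cdot|$. Convolution with $\chi_h$ preserves affine functions, and

$$(\chi_h*|\cdot|)(y)-|y|=h\,\psi(y/h),\qquad\psi(y)=2\int_{|y|}^\infty(\sigma-|y|)\chi(\sigma)\,d\sigma.$$

Both $\psi$ and $\psi'$ decay faster than any power. Hence $\tilde g-g$ is $O(h)$ uniformly and $O(h^2)$ in $L^1$. At any fixed positive distance from the corners, it is $O(h^4)$ together with its derivative.

We claim that

$$|\tilde g(y)-\tilde g(0)|\le(2A+O(h^4))|y|\qquad(|y|\le1).$$

Near $0$ this follows from $\tilde g'=\gamma+O(h^4)$. Elsewhere we use $\tilde g(0)=O(h^4)$. Near $1$ we have $\tilde g=g+O(h^4)$. On the rest of $[-1,1]$ we have

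$$|\tilde g(y)|\le2A(\chi_h*|\cdot|)(y)+O(h^4)=2A|y|+O(h^4).$$

This proves the claim.

Define

$$G_n(y)=(1-n^{-2})\int_0^y(\tilde g(\sigma)-\tilde g(0))\,d\sigma.$$

Since $h^4=o(n^{-2})$ and $h^2=o(1/n)$, for large $n$ we have

$$|G_n'(y)|\le2A(1-\tfrac12n^{-2})|y|,\qquad|G_n''(y)|\le2A_2(1-n^{-2})\qquad(|y|\le1), \tag{2.14}$$

$$G_n'(1)=-2A+o(1/n),\qquad G_n(1)-G_n'(1)=B+o(1/n). \tag{2.15}$$

Bernstein's inequality states that $\|u'\|_\infty\le\Omega\|u\|_\infty$ for a bounded function $u$ whose Fourier transform is supported in $[-\Omega,\Omega]$. Applying it repeatedly to $G_n''$, with $\Omega=1/h$, gives

$$\frac{\|G_n^{(m)}\|_\infty}{m!}\le\omega_n:=\frac{2A_2\,n^{2n/3}}{(n-1)!}\qquad(m=n-1,\ n).$$

The sequence $\omega_n$ decays faster than any exponential. Let $Q_n$ be the Taylor polynomial of $G_n$ at $1$ of degree $n-1$. It follows that $Q_n\to G$ in $C^1[-1,1]$.

*Step 3: the operator.* For $0\le\nu\le\mu/n$ put $F(\xi,\eta)=(\xi,f(\xi,\eta))$, where

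$$f(\xi,\eta)=\eta+G_n(\xi+\eta)+(-1)^{n-1}\mu(\xi+\eta)^n+(-1)^n\nu(\xi-\eta)^n.$$

Then $F(0)=0$ and $F'(0)=I$. The functionals $\xi\pm\eta$ have norm one. The last two terms of $f$ add at most $n^2(\mu+\nu)$ to the constants $2A$ and $2A_2$ on $U$. This amount is exponentially small, so the margins in (2.14) absorb it. Hence, for large $n$, (2.1) holds with

$$A_n=\mu+\nu+\omega_n\le(1+2/n)\mu.$$

Start at $x_0=(1,0)$. The first component of $w_0$ is $\xi$. So $z_j=(0,\eta_j)$ for $j\ge1$, and from $\eta_1$ onward the inner iteration is the scalar Newton method for

$$v(\eta)=\eta+Q_n(\eta)+\mu\big[(1-\eta)^n-(-\eta)^n\big]-\nu\big[(1+\eta)^n-\eta^n\big].$$

Note that $\det w_0'(0,\eta)=v'(\eta)$. All limits in $n$ below are uniform in $\nu$.

By (2.15),

$$\eta_1=\frac{f_\xi(1,0)-f(1,0)}{f_\eta(1,0)}=-\tau+o(1/n).$$

Consequently $n\mu(1-\eta_1)^{n-1}\to p$. This gives $v'(\eta_1)\to d$ and $v(\eta_1)\to-\tau+G(-\tau)$, and so $\eta_2\to T$ by (2.13). At $\eta_2$ we find

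$$v'(\eta_2)=1+g(T)-n\nu(1+\eta_2)^{n-1}+o(1),\qquad v(\eta_2)=T+G(T)-\nu(1+\eta_2)^n+o(1). \tag{2.16}$$

Here $1+g(T)\ge1-2A>0$ and $T+G(T)\ge T-AT^2>0$.

*Step 4: failure of convergence.* Fix a large $n$, so that in particular $k\ge3$. The quantity $v'(\eta_2)$ is a continuous function of $\nu$. It is positive at $\nu=0$. It is negative at $\nu=\mu/n$, because $T>\tau$. Let $\nu_0$ be its first zero.

At $\nu_0$, (2.16) gives $\nu_0(1+\eta_2)^n=O(1/n)$, and hence $v(\eta_2)>0$. Therefore $\eta_3\to-\infty$ as $\nu\uparrow\nu_0$.

The polynomial $v$ has degree $n-1$, and its leading coefficient has modulus at least $(n-1)\mu-\omega_n>0$. Its Newton map is thus defined for large $|\eta|$ and equals $\frac{n-2}{n-1}\eta+O(1)$, uniformly in $\nu$. For $\nu$ slightly below $\nu_0$, all inner steps are therefore defined and $\|x_1\|=|\eta_k|>2$.

Finally, use a smooth cutoff in the ball of radius $\frac12$ about $x_1$ to make $F(y)=y-x_0$ near $x_1$. This changes neither (2.1) nor the first outer step. Now $w_1(y)=y-x_0$, so $x_2=x_0$. ∎

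**Remark 2.6.** (a) The order of magnitude in (2.12) cannot be improved even for one real equation. Take $\Gamma=1$ and $\nu=0$, and apply the method to $f(0,\cdot)$ from the point $1$. This produces the same $\eta_1$ and $v$. We have $v'(\eta_1)\to1+g(-\tau)-p$ uniformly for $0\le p\le2$. For large $n$, the second inner step is therefore undefined for some $p\in(0,2)$.

(b) If $L\Gamma>1$, then for large $n$ even $A_n=0$ does not ensure convergence over the reals. This reflects a limitation of Newton's method itself.

To see it, let $\Gamma=1$. The derivative of $g_1(|y|)$ is bounded by $2A_2$, and by $2A$ near $0$. Approximate it in $L^1[-1,1]$ by a continuous odd function with the same two bounds. Multiply by a constant slightly below $1$, apply the Weierstrass theorem, and integrate twice. This gives an odd polynomial $H$ with $|H'(y)|\le2A|y|$ and $|H''|\le2A_2$ on $[-1,1]$, for which $M=H(1)-2H'(1)$ is close to $L$. In particular we can arrange $M>1$.

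The odd polynomial $F(y)=y+H(y)/M$ satisfies $F(1)=2F'(1)$. Newton's method from $1$ thus breaks down or alternates between $\pm1$. For $n>\deg F$ we have $w_i=F$, so (1.3) fails as well.

We turn to the analytic class considered in [7] and [1], which is also the setting of Smale's point estimates [5]. Suppose that $F$ is the sum of its Taylor series at $\alpha$ for $\|x-\alpha\|<1/K$, and that

$$\Big\|F'(\alpha)^{-1}\frac{F^{(j)}(\alpha)}{j!}\Big\|\le K^{j-1}\qquad(j\ge2). \tag{2.17}$$

Fix the scalar field. Let $\rho_n$ be the supremum of the $r<1$ such that (1.3) is well defined and converges to $\alpha$ for all Banach spaces, all such $F$, and all $x_0$ with $Ke_0\le r$.

For $0<r<1$ put

$$W_r(t)=\sum_{l=2}^{n-1}t^l+\frac1{1+t}\Big[\Big(\frac{r+t}{1-r}\Big)^n-t^n\Big]=\sum_{l=0}^{n-1}b_l(r)t^l. \tag{2.18}$$

The proof below shows that this is a polynomial in $t$ with nonnegative coefficients. Its constant term is $b_0=(r/(1-r))^n$. From now on $t_j$ and $\hat t_j$ denote the two recursions

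$$t_1=\varphi(r):=\frac{r^2}{1-4r+2r^2},\qquad t_{j+1}=\Phi_r(t_j),\qquad\Phi_r(t)=\frac{tW_r'(t)-W_r(t)+2b_0}{1-W_r'(t)}, \tag{2.19}$$

$$\hat t_1=\frac{\sum_{j=2}^{n-1}(j-1)r^j}{2-(1-r)^{-2}},\qquad\hat t_{j+1}=\hat\Phi_r(\hat t_j),\qquad\hat\Phi_r(t)=\frac{tW_r'(t)-W_r(t)+b_0}{1-W_r'(t)}. \tag{2.20}$$

**Theorem 2.7.** *For each $n\ge3$, the equations $t_k(r)=r$ and $\hat t_k(r)=r$ have unique admissible solutions $r_n$ and $\hat r_n$. Over either field the following hold.*

*(a) $r_n\le\rho_n\le\hat r_n$. If (2.17) holds and $Ke_0<r_n$, then $Ke_i\le r_n(Ke_0/r_n)^{n^i}$.*

*(b) $r_3>0.197$, and $r_n>1/5$ for all $n\ge4$.*

*(c) Let $\rho=(5-\sqrt{17})/4=0.2192\ldots$ and $q=(\sqrt{17}-3)/2=0.5615\ldots$. As $n\to\infty$,*

$$\rho_n=\rho-\Big(\frac{3+\sqrt{17}}{16\sqrt{17}}+o(1)\Big)nq^n,\qquad\hat r_n-r_n=O\big((q/2)^n\big). \tag{2.21}$$

*Proof.* Normalize so that $\alpha=0$, $F'(0)=I$ and $K=1$. Then

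$$F(x)=x+\sum_{j\ge2}c_jx^j,$$

where $c_j$ is symmetric and $j$-linear with $\|c_j\|\le1$.

*Step 1: the polynomial $w$.* The Taylor polynomial of degree $n-1$ of $z\mapsto c_jz^j$ at $x$ has the form $\sum_{l<n}d_{jl}\,c_jx^{j-l}z^l$. For $j<n$ the only nonzero coefficient is $d_{jj}=1$. For $j\ge n$, expanding the powers of $z-x$ gives

$$d_{jl}=\binom jl\sum_{m=0}^{n-1-l}(-1)^m\binom{j-l}m=(-1)^{n-1-l}\binom jl\binom{j-l-1}{n-1-l}.$$

Thus the Taylor polynomial of $F$ at $x$ is

$$w(z)=z+\sum_{l<n}\beta_lz^l,\qquad\beta_l=\sum_{j\ge2}d_{jl}\,c_jx^{j-l}.$$

We claim that $b_l(r)=\sum_{j\ge2}|d_{jl}|r^{j-l}$. The indices $j<n$ produce the first sum in (2.18). By the sign pattern of $d_{jl}$, the indices $j\ge n$ produce $(-1)^{n-1}$ times the value at $y=-t$ of the Taylor polynomial of $y^n/(1-y)$ at $r$. That polynomial is

$$\frac1{1-y}\Big[y^n-\Big(\frac{y-r}{1-r}\Big)^n\Big],$$

which proves the claim. In particular, $\|\beta_l\|\le b_l(r)$ when $\|x\|=r$, and $b_2\ge1$.

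Both recursions have the form (2.4), because

$$tW_r'-W_r+b_0=\sum_{l\ge2}(l-1)b_lt^l,\qquad\varphi(r)=\frac{\sum_{j\ge2}(j-1)r^j}{1-\sum_{j\ge2}jr^{j-1}}.$$

For either recursion the admissible set is an interval $(0,r^*)$ with $r^*<1$. As $r\uparrow r^*$, some term of the recursion tends to infinity, for otherwise $r^*$ would be admissible. This must be the $k$-th term, since $W_r'(t)\ge2t$ keeps the earlier ones below $\frac12$. By Lemma 2.2(a), the $k$-th term divided by $r$ increases strictly and continuously from $0$ to $\infty$. So $r_n$ and $\hat r_n$ exist and are unique.

*Step 2: convergence.* Let $\|x\|=r<r_n$. The identity $F'(x)z_1=\sum_j(j-1)c_jx^j$ gives $\|z_1\|\le\varphi(r)$. For $\|z\|\le t$ we have

$$\|w'(z)-I\|\le W_r'(t),\qquad w'(z)z-w(z)=\sum_{l<n}(l-1)\beta_lz^l.$$

By (2.10) and induction, all inner steps exist and $\|z_j\|\le t_j(r)$. Lemma 2.2(a) gives $\|z_k\|\le r_n(r/r_n)^n$. This proves the error bound in (a) and the inequality $r_n\le\rho_n$.

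*Step 3: a periodic orbit.* We give each inner iterate its own coordinate. A similar device is used to prove the independence of elementary differentials [3].

Let $X$ have the basis $u_m$, $m\in\mathbb Z/2k\mathbb Z$, and the $\ell^1$ norm. A symmetric multilinear map on $X$ can be prescribed freely on multisets of basis vectors. Its norm is the largest norm of these values. For $o\in\{0,k\}$ set

$$c_j(u_o^j)=u_{o+1}\quad(2\le j<n),\qquad c_j(u_o^{j-1},u_{o+1})=-u_{o+1}\quad(j\ge2).$$

For $o<m<o+k$ and $d_{jl}\ne0$ set

$$\begin{aligned}c_j(u_o^{j-l},u_m^l)&=\operatorname{sgn}(d_{jl})\,u_{m+1}&&(l\ge2),\\ c_j(u_o^{j-l},u_m^{l-1},u_{m+1})&=-\operatorname{sgn}(d_{jl})\,u_{m+1}&&(l\ge1).\end{aligned}$$

All other values are zero.

No multiset is assigned twice. For fixed $o$, deleting the copies of $u_o$ leaves distinct multisets in the different cases. A multiset containing an index other than $0$ and $k$ determines $o$. The remaining assigned multisets are $u_o^j$, and $(u_o^{j-1},u_{o+k})$ with $j\ge n\ge3$, and these also determine $o$. Hence (2.17) holds with $K=1$.

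Take $r=\hat r_n$ and $x=ru_o$. Then

$$F'(x)u_{o+1}=\big(2-(1-r)^{-2}\big)u_{o+1},\qquad F'(x)x-F(x)=\sum_{j=2}^{n-1}(j-1)r^ju_{o+1}.$$

So $z_1=\hat t_1u_{o+1}$. We also have $\beta_0=0$. For $z=tu_m$ with $o<m<o+k$, this gives

$$w'(z)u_{m+1}=(1-W_r'(t))u_{m+1},\qquad w'(z)z-w(z)=\sum_{l\ge2}(l-1)b_lt^l\,u_{m+1}.$$

The required inverses exist by the norm bounds above, since $r$ is admissible. Thus $z_j=\hat t_ju_{o+j}$ for $1\le j\le k$. The outer iterates alternate between $ru_0$ and $ru_k$, and so $\rho_n\le\hat r_n$.

*Step 4: proof of (b).* For $n=3$ we have $\Phi_r(t)=(t^2+r^3)/(1-3r-2t)$. At $r=0.197$ this gives $t_1<0.1341$ and $t_2<0.183<r$.

Now let $r=1/5$, so that $t:=t_1=1/7$. For $n=4$ we find $W_r(t)=18/343$, $W_r'(t)=257/392$ and $b_0=1/256$. Hence $t_2<0.143<r$.

For $n\ge5$, the first sum in (2.18) contributes at most $\sum_{l\ge2}(2l-1)t^l=5t/9$ to $2tW_r'-W_r$. The second term is nonnegative, and its derivative is at most $\frac{35}{32}n(3/7)^{n-1}$. Therefore

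$$\frac{2tW_r'(t)-W_r(t)+2b_0}t\le\frac59+\frac{35n}{16}\Big(\frac37\Big)^{n-1}+\frac{14}{4^n}<0.94 .$$

Lemma 2.2(b) gives $t_k\le1/7<r$.

*Step 5: proof of (c).* Direct calculation shows that

$$\varphi(\rho)=\rho,\qquad\lambda:=\varphi'(\rho)=1+\sqrt{17},\qquad q=\frac{2\rho}{1-\rho},\qquad2(1-\rho)^2=1+\rho.$$

Let $H(t)=t^2/(1-t)$. Then $\varphi=(tH'-H)/(1-H')$ and $1-H'(\rho)=\rho/(1-\rho)^2$.

Put $\Delta=nq^n$ and $r=\rho-c\Delta$, with $c>0$ fixed. Let $t=\rho+y\Delta$ with $y$ bounded. Since $n\Delta\to0$, we have $((r+t)/(1-r))^n=q^n(1+o(1))$. So (2.18) yields

$$W_r(t)=H(t)+o(\Delta),\qquad W_r'(t)=H'(t)+\frac\Delta{2\rho(1+\rho)}+o(\Delta),\qquad b_0=o(\Delta).$$

Substitution shows that $\Phi_r(t)$ and $\hat\Phi_r(t)$ both equal

$$\varphi(t)+\frac{t+\varphi(t)}{1-H'(t)}\cdot\frac{\Delta}{2\rho(1+\rho)}+o(\Delta)=\rho+\Big(\lambda y+\frac1{2\rho}\Big)\Delta+o(\Delta). \tag{2.22}$$

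Also, $t_1$ and $\hat t_1$ both equal $\rho-\lambda c\Delta+o(\Delta)$. The map $y\mapsto\lambda y+1/(2\rho)$ has the repelling fixed point $-\lambda C$, where

$$C=\frac1{2\rho\lambda(\lambda-1)}=\frac{3+\sqrt{17}}{16\sqrt{17}}.$$

Suppose $c>C$. Then (2.22) gives $t_2<t_1<r$ for large $n$. By Lemma 2.2(b), $t_k<r$, and so $r<r_n$.

Suppose $c<C$. The orbit of $-\lambda c$ under the affine map increases and becomes positive after a fixed number of steps. So there is an $m$, independent of $n$, such that $\hat t_1<\hat t_2$ and $\hat t_m>\rho$ for large $n$. Since $k\to\infty$ and $\hat\Phi_r$ is increasing, either $r$ is not admissible or $\hat t_k\ge\hat t_m>r$. In both cases $\hat r_n<r$.

Together with (a), these two cases prove the expansion of $\rho_n$.

It remains to bound the gap. Take $n$ large, $r=r_n\in(1/5,\rho)$ and $\theta=1+49(q/2)^n$. The sequence $t_j(r)$ is monotone in $j$, and $t_1<r=t_k$. Hence $t_j\ge t_1\ge1/7$.

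We have $b_0\le(q/2)^n$, and the numerator of $\hat\Phi_r(t)$ is at least $t^2$. So $\Phi_r(t_j)\le\theta\hat\Phi_r(t_j)$. Also $t_1\le\theta\hat t_1$, because $t_1-\hat t_1=O(n\rho^n)$ and $\rho<q/2$.

Every monomial in the numerators of (2.20) has total degree at least two in $(r,t)$. If $\theta r$ is admissible for (2.20), induction therefore gives $\hat t_j(\theta r)\ge\theta t_j(r)$, and in particular $\hat t_k(\theta r)\ge\theta r$. Whether or not $\theta r$ is admissible, we conclude that $\hat r_n\le\theta r_n$. ∎

**Remark 2.8.** The radius in [1, Theorem 2.5] is $x/K$, where equation (2.56) of that paper forces $3(1+a)x/(1-x)^3<1$. Thus $x<0.116$ when $a=1$, and $x<0.183$ for every $a$. Theorem 2.7 gives a larger radius for every $n\ge3$ without using $a$. The limit $\rho/K$ is the known radius for Newton's method under conditions of the type (2.17); see [9], [4]. By (2.21), the worst-case radius of $IN_n$ approaches it exponentially fast from below.

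The cost of a step is the same as in [1] and [7]. Under the hypotheses of Theorem 2.3, an error $e_i\le\varepsilon\Gamma$ with $0<\varepsilon<1$ is reached after at most

$$\Big\lceil\log_n\Big(1+(n-1)\frac{\ln(1/\varepsilon)}{\ln(1/\kappa)}\Big)\Big\rceil$$

steps, from every point of $U$.

We end with two comparisons of Theorems 2.1 and 2.3.

**Example 2.9.** Let $F(x)=e^x-1$ on $\mathbb R$. As in [1], use the constants valid on $[-1,1]$, namely $A=(e-1)/2$, $A_2=e/2$ and $A_n=e/n!$.

For $n=3$, condition (2.3) requires $\Gamma<0.1191$. Theorem 2.3 applies with $\Gamma=0.288$, where (2.4)–(2.5) give $t_1\approx0.205$ and $t_2\approx0.274$.

For every $n$, condition (2.3) requires $\Gamma<0.151$. Theorem 2.3 applies to any fixed $\Gamma<1/L\approx0.337$ once $n$ is large.

**Example 2.10.** Let $F(x)=x+x^n$ on $\mathbb C$, with $\alpha=0$. Here $A=\frac n2\Gamma^{n-2}$, $A_2=\binom n2\Gamma^{n-2}$ and $A_n=1$. Condition (2.3) forces $\Gamma<\frac12$ for every $n$.

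Take instead $\Gamma=(3n^2)^{-1/(n-1)}$ and $s=1/n$. Then $A\Gamma=1/(6n)$ and $B\le3A$, so the first inequality of (2.7) holds. The left side of the second is at most

$$\frac5{6n^3}+\frac{2+e}{3n^2}<\frac1n.$$

Hence $IN_n$ converges on a disc whose radius tends to $1$. This limit is best possible, since the other zeros of $F$ lie on the unit circle.
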